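# Limit laws for accelerated Monte Carlo under monotonicity: arbitrary failure sets, exact rate and rare-event threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be monotone on $[0,1]^d$, $d\ge2$. Bousquet (2012) estimated $p=P(g(\mathbf X)\le0)$ by maximum likelihood from $n$ points, each drawn uniformly where the sign of $g$ is still unknown. His central limit theorem relies on three hypotheses about the trajectory of the algorithm. All three are removed here, and the failure sets for which the theorem holds are characterized. The studentized estimator is asymptotically normal for every monotone failure set. When the set varies with $n$, this remains true if and only if $p(1-p)\exp\{(d!\,n)^{1/d}\}\to\infty$. The error is of order at most $n^{-1/2-1/(d-1)}$, which is minimax optimal over all adaptive designs, and the limiting variance is an explicit function of the limit state surface.

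## 1. Introduction

A basic task of structural reliability is to evaluate
$$p=P(g(\mathbf X)\le0),$$
where $\mathbf X$ is uniform on $\mathbb U=[0,1]^d$ and each call to $g$ is expensive. With $n$ calls, the Monte Carlo (MC) frequency has an error of order $n^{-1/2}$, and its normal approximation is valid exactly when $np(1-p)\to\infty$.

If $g$ is monotone, one call reveals its sign on a whole box. De Rocquigny (2009) used this to enclose $p$ between bounds $p_n^-\le p\le p_n^+$. Bousquet (2012) sampled each new point uniformly among those of unknown sign, and defined a maximum likelihood estimator (MLE) $\hat p_n$ with Fisher information $J_n$. For failure sets that are not finite staircases, his Theorem 3.1 states that $J_n^{1/2}(\hat p_n-p)$ tends in law to $\mathcal N(0,1)$ under three further hypotheses:

- **(i)** the conditional informations obey a law of large numbers;
- **(ii)** $(p_n^+-p)/(p-p_n^-)\to1$ in probability;
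- **(iii)** certain points between $p$ and $\hat p_n$ approach $p$ faster than the bounds do.

Two more hypotheses are used to estimate the variance. These conditions are not proved there for any $g$, and the explicit bound obtained for $J_n^{-1}$ is of order $1/n$.

Bousquet, Klein & Moutoussamy (2018) later studied the convergence of the dominated sets and the estimation of the limit state surface; see Bousquet (2024) for a review. Sharp results exist for the related, non-sequential problem of counting the maximal points of a sample. Devroye (1993) treated planar monotone regions, Yukich (2015) smooth regions with slopes bounded away from zero and infinity, and Bhattacharjee & Molchanov (2022) the cube. Reiß & Selk (2017) and Last & Molchanov (2022) gave normal approximations for unbiased estimators built from a Poisson sample of known intensity. To the author's knowledge, no unconditional limit law is available for the sequential MLE, even for linear $g$.

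This article provides such laws with no regularity assumption. Section 2 embeds the design in a Poisson process and gives geometric estimates that are uniform over all monotone sets. Section 3 contains the main results: the removal of (i)–(iii), the exact range of rare events in which the normal approximation holds, and the rate of convergence. Section 4 treats two examples, one of which violates (ii). Proofs are gathered in the Appendix.

## 2. Material

### 2.1. Working assumptions and definitions

Lebesgue measure is written $|\cdot|$ and the coordinatewise order $\preceq$. The letters $c,C$ denote positive constants that depend only on the dimension. In statements about a fixed failure set, they may also depend on that set and on the initial design.

**Assumption 1.** One has $d\ge2$, and $g$ is Borel and nondecreasing in each variable. The failure set $A=\{g\le0\}$ has volume $p\in(0,1)$.

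A failure point $x$ dominates the box $[0,x]$, and a safe point $x$ dominates $[x,\mathbf 1]$. Let $\mathbb U_k^-$ and $\mathbb U_k^+$ be the unions of the boxes of each kind after step $k$, null boxes being discarded. Put $p_k^-=|\mathbb U_k^-|$ and $p_k^+=1-|\mathbb U_k^+|$.

**Assumption 2.** The sets $\mathbb U_0^\pm$ come from a finite deterministic initial design, possibly empty, with $p_0^-<p<p_0^+$. Given the past, $x_k$ is uniform on $\mathbb U\setminus(\mathbb U_{k-1}^-\cup\mathbb U_{k-1}^+)$.

**Definition 1.** The set $A$ is a *staircase* if it equals, up to a null set, a finite union of boxes $[0,w]$.

With $\xi_k=\mathbb 1_{\{x_k\in A\}}$, the MLE $\hat p_n$ is the maximizer on $[p_{n-1}^-,p_{n-1}^+]$ of the strictly log-concave function
$$L_n(q)=\prod_{k=1}^n\frac{(q-p_{k-1}^-)^{\xi_k}(p_{k-1}^+-q)^{1-\xi_k}}{p_{k-1}^+-p_{k-1}^-}.$$
Let $\omega_k(q)=\{(q-p_{k-1}^-)(p_{k-1}^+-q)\}^{-1}$ and
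$$I_n=\sum_{k=1}^n\omega_k(p),\qquad J_n=\mathrm EI_n,\qquad \hat J_n=\sum_{k=1}^n\omega_k(\hat p_n),\qquad Z_n=\hat J_n^{1/2}(\hat p_n-p).$$
If $\hat p_n$ is an endpoint of its interval, then $\hat J_n=\infty$ and $Z_n=\pm\infty$.

### 2.2. Caps and non-dominated volumes

Let $D\subset\mathbb R^k$ be a bounded Borel set of positive volume which is *order-convex*: if $x\preceq y\preceq z$ and $x,z\in D$, then $y\in D$. The *cap* of $y\in D$ is $\mathcal C_y=\{x\in D:x\succeq y\}$. Define
$$v(y)=|\mathcal C_y|,\qquad\Omega_s=\{y\in D:v(y)\le s\},\qquad F(s)=|\Omega_s|,$$
$$m_D(t)=t\int_De^{-tv(y)}dy=\int_0^\infty tF(s/t)e^{-s}ds.\tag{1}$$
Since $v$ is continuous, a cap contains caps of every smaller positive volume.

**Lemma 1.** *The function $F$ is concave and $F(0)=0$. Consequently $m_D(t)$ is nondecreasing, $m_D(t)/t$ is nonincreasing, and $m_D(t)\ge tF(1/t)/e$.*

The next lemma is an analogue, for the coordinatewise order, of the lower bound of Bárány & Larman (1988) on the wet part of a convex body.

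**Lemma 2.** *If $D$ contains $K$ disjoint caps of volume $V$, then $m_D(t)\ge cK\log^{k-1}(tV)$ for $t\ge1/V$.*

The following estimate limits the influence of a single point. It takes the place of smoothness assumptions.

**Lemma 3.** *Let $k\ge2$ and $W_s(x)=|\{y\in\Omega_s:y\preceq x\}|$. Then $W_s=0$ on $D\setminus\Omega_s$, and*
$$\int_{\Omega_s}\exp\Big\{\tfrac12\big(W_s(x)/s\big)^{1/(k-1)}\Big\}dx\le CF(s).$$

**Proposition 2.1.** *Let $k\ge2$ and let $\eta$ be a unit-intensity Poisson process on $D$. For Borel $D'\subset D$, put $V(D')=|\{y\in D':\eta(\mathcal C_y)=0\}|$. Write $V=V(D)$ and $\mu=\mathrm EV=m_D(1)$, and let $\varepsilon\in(0,1]$.*

*(a) One has $\operatorname{Var}V(D')\le C(\mu\int_{D'}e^{-v/2})^{1/2}$. In particular, $\operatorname{Var}V\le C\mu$.*

*(b) Let $h>0$ and $R=2\log(4/\varepsilon)$. There is a deterministic set $B\subset D$ with $|B|\le CR\mu e^{-h/2}$ and the following property. Let $G$ be the set of points of $D$ lying below no point of $\eta\cap B$. If $|B|\le1$, then*
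$$P\Big(V\le\int_Ge^{-v}-\varepsilon\mu\Big)\le\exp\Big(-c\min\Big\{\varepsilon^2\mu,\frac{\varepsilon\mu}{Rh^{k-2}}\Big\}\Big).$$

*(c) One has $P(V\le(1-\varepsilon)\mu)\le C\exp\{-c(\varepsilon^2\mu)^{1/(k-1)}\}$.*

### 2.3. A Poisson clock for the design

Take a unit-intensity Poisson process on $\mathbb U\times(0,\infty)$. Retain a point $(x,t)$ when $x$ is not dominated just before time $t$. This is selective sampling in the sense of Cohn, Atlas & Ladner (1994). The retained points arrive at times $T_1<T_2<\cdots$ and have the law of the design. Let $N_t$ be their number up to time $t$, and set
$$a_t=p-p^-_{N_t},\qquad b_t=p^+_{N_t}-p,\qquad\rho_t=\frac1{a_t}+\frac1{b_t},$$
$$\Lambda_t=\int_0^t(a_s+b_s)\,ds,\qquad H_t=\int_0^t\rho_s\,ds.$$
The process $\Lambda$ is the compensator of $N$. By the strong Markov property, the variables $e_k=\Lambda_{T_k}-\Lambda_{T_{k-1}}$ (with $T_0=0$) are independent standard exponentials, independent of the design. Therefore
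$$H_{T_n}=\sum_{k\le n}\omega_k(p)e_k,\qquad J_n=\mathrm EH_{T_n}.\tag{2}$$

Let $D^-=A\setminus\mathbb U_0^-$, and let $D^+$ be the image of $(\mathbb U\setminus A)\setminus\mathbb U_0^+$ under $x\mapsto\mathbf 1-x$. Both sets are order-convex. Let $D^*$ be the union of two translates of them, placed so that no point of one is comparable to a point of the other. Write $m^\pm=m_{D^\pm}$ and $m=m^-+m^+$.

A point $y\in D^-$ is non-dominated at time $t$ exactly when no Poisson point has yet fallen in $\mathcal C_y$. Hence $P(a_t<s)\le ts$ for small $s$, and $a_t>0$ almost surely. After rescaling, $ta_t$ is the variable $V$ of Proposition 2.1 for $D^-$. The same holds for $b_t$ and $D^+$.

Likewise, $\Lambda_t$ is the variable $V$ for $D^*\times[-t,0)\subset\mathbb R^{d+1}$. This is the classical identification of records with maxima in one more dimension. Thus
$$\alpha(t):=\mathrm Ea_t=\frac{m^-(t)}t,\qquad\beta(t):=\mathrm Eb_t=\frac{m^+(t)}t,\qquad\nu(t):=\mathrm EN_t=\int_0^t\frac{m(s)}s\,ds.$$
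Since $\mathrm E(N_t-\Lambda_t)^2=\nu(t)$, Proposition 2.1(a) gives
$$\operatorname{Var}\frac{a_t}{\alpha(t)}\le\frac C{m^-(t)},\qquad\operatorname{Var}\frac{b_t}{\beta(t)}\le\frac C{m^+(t)},\qquad\operatorname{Var}N_t\le C\nu(t).\tag{3}$$

Finally, define $t_n$ by $\nu(t_n)=n$, and put $\bar\rho=1/\alpha+1/\beta$ and $j(t)=\int_0^t\bar\rho$. By Lemma 1, $\bar\rho(t)$ is nondecreasing and $\bar\rho(t)/t$ is nonincreasing. So, for $\lambda\ge1$,
$$\tfrac12t\bar\rho(t)\le j(t)\le t\bar\rho(t),\qquad\lambda\le j(\lambda t)/j(t)\le\lambda^2.\tag{4}$$
Since $\alpha+\beta\le1$ and $m$ is nondecreasing,
$$\nu(t)\le t,\qquad\text{and}\qquad\nu(t)\le1+m(t)\log t\quad(t\ge1).\tag{5}$$

**Lemma 4.** *Fix $A$ and the initial design. If $A$ is not a staircase, then $m^\pm(t)/\log^{d-1}t\to\infty$. If it is a staircase, then as $t\to\infty$,*
$$\frac{1-o(1)}{(d-1)!}\le\frac{m^\pm(t)}{\log^{d-1}t}\le C.$$

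## 3. Limit laws of the maximum likelihood estimator

The time $T_n$ need not be equivalent to a deterministic sequence. The first result shows that it can nevertheless be predicted from an early part of the design, which carries a negligible share of the information.

**Proposition 3.1.** *Let $A$ and the initial design depend on $n$. Assume that $m^-(t_n)\to\infty$, that $m^+(t_n)\to\infty$, and that*
$$\gamma_n=\sup\{\nu(t)^{1/2}/m(t):\nu(t)\ge n/2\}$$
*is bounded. Then there are deterministic times $s_n$ with $\log s_n\sim\log t_n$, and random times $\tau_n$ depending only on $N_{s_n}$, such that:*

*(a) With probability tending to one, $\nu(\tau_n)=n-N_{s_n}+\nu(s_n)$. Moreover $\log(\tau_n/t_n)=O_P(\gamma_n)$.*

*(b) The ratios $a_{T_n}/\alpha(\tau_n)$, $b_{T_n}/\beta(\tau_n)$, $H_{T_n}/j(\tau_n)$ and $\hat J_n/j(\tau_n)$ tend to $1$ in probability.*

*(c) One has $j(\tau_n)^{1/2}(\hat p_n-p)\xrightarrow{\mathcal L}\mathcal N(0,1)$. This also holds conditionally on any events of $\sigma(N_{s_n})$ with probabilities bounded away from zero. Moreover $\hat p_n-p=o_P(\min\{a_{T_n},b_{T_n}\})$.*

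The main theorem follows from this proposition and from tail estimates that identify $J_n$.

**Theorem 3.1.** *Fix $g$ and an initial design satisfying Assumptions 1 and 2.*

*(a) One always has $\hat J_n^{1/2}(\hat p_n-p)\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

*(b) If $d\ge3$, or if $d=2$ and $A$ is not a staircase, then $J_n$ is finite, $\hat J_n/J_n\to1$ in probability, and*
$$J_n^{1/2}(\hat p_n-p)\xrightarrow{\mathcal L}\mathcal N(0,1).$$

*(c) If $d=2$ and $A$ is a staircase, no deterministic sequence $(c_n)$ satisfies $c_n(\hat p_n-p)\xrightarrow{\mathcal L}\mathcal N(0,1)$.*

Hypotheses (i)–(iii) are therefore unnecessary, and staircases must be excluded only in the plane. By (a), the usual confidence intervals based on $\hat J_n$ are asymptotically exact in every case.

A theorem for fixed $p$ says little about rare events. The next result is the counterpart of the MC condition $np(1-p)\to\infty$.

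**Theorem 3.2.** *Let the initial design be empty, and let $A$, hence $p$, depend arbitrarily on $n$. Then $Z_n\xrightarrow{\mathcal L}\mathcal N(0,1)$ if and only if*
$$p(1-p)\exp\{(d!\,n)^{1/d}\}\longrightarrow\infty.\tag{6}$$
*In that case $\hat p_n/p\to1$ in probability.*

The shape of $A$ plays no part in (6). For any $K_n\to\infty$, the normal approximation is thus uniform over all monotone sets with $p(1-p)\ge K_n\exp\{-(d!\,n)^{1/d}\}$. For small $p$ the critical budget is asymptotic to $\log^d(1/p)/d!$, whereas it is of order $1/p$ for MC.

It remains to find the size of the error. The limit state surface $\mathcal S=\partial A\cap(0,1)^d$ is a Lipschitz graph over part of the hyperplane $\mathbf 1^\perp$. It has an outer unit normal $\mathsf n\succeq0$ almost everywhere. Set
$$r_n=n^{\frac12+\frac1{d-1}},\qquad\kappa=\Gamma\Big(1+\frac1d\Big)(d!)^{1/d}\int_{\mathcal S}(\mathsf n_1\cdots\mathsf n_d)^{1/d}\,d\mathcal H^{d-1}.$$

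**Theorem 3.3.** *(a) For every fixed $A$ and initial design,*
$$r_n(\hat p_n-p)\xrightarrow{\mathcal L}\mathcal N(0,\sigma^2),\qquad\sigma^2=\frac{d^2-1}{4d^2}\Big(\frac{2d\kappa}{d-1}\Big)^{2d/(d-1)}.$$
*The limit is zero when $\kappa=0$. In the case of Theorem 3.1(b), $r_n^2/J_n\to\sigma^2$.*

*(b) With an empty initial design,*
$$\lim_{K\to\infty}\limsup_{n\to\infty}\sup_AP(r_n|\hat p_n-p|>K)=0.$$

*(c) Let $\tilde p_n$ be any estimator using $n\ge16$ calls to $g$, chosen adaptively and possibly at random. Then some $g$ satisfying Assumption 1 has $P(r_n|\tilde p_n-p|>c)\ge1/2$, where $c$ depends only on $d$.*

Hence no other design improves the worst-case order of the error attained by uniform sampling.

## 4. Toy examples

**A linear limit state.** Let $d=2$, $p\le1/2$ and $g(x)=x_1+x_2-\sqrt{2p}$. Then $\kappa=\sqrt{\pi p}$, and Theorem 3.3 gives
$$n^{3/2}(\hat p_n/p-1)\xrightarrow{\mathcal L}\mathcal N(0,48\pi^2).$$
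The limiting relative error does not depend on $p$.

**A two-component system.** Let $d=4$ and $g(x)=\max(x_1+x_2,x_3+x_4)-1$. On the failure side,
$$v(x)=\tfrac14(1-x_1-x_2)^2(1-x_3-x_4)^2.$$
Integrating near a non-dominated point where both factors vanish gives $F(s)\ge c\sqrt s\log(1/s)$ for small $s$.

On the safe side, a point with $x_1+x_2=1+u$ has a cap of volume at least $u^2x_3x_4/2$, and symmetrically for the other pair. So $F(s)\le C\sqrt s$ on that side. By (1) and Proposition 3.1(b),
$$(p_n^+-p)/(p-p_n^-)\to0\quad\text{in probability}.$$
Hypothesis (ii) is false for this piecewise linear model, while Theorem 3.1(b) applies.

## 5. Discussion

Monotonicity alone justifies Gaussian inference from the sequential likelihood, and (6) gives its exact range of validity when there is no initial design. Several questions are left open.

*Finite budgets.* The dimension is fixed, the volumes $p_k^\pm$ are assumed to be computed exactly, and no Berry–Esseen bound is given. The results do not quantify the finite-sample bias reported by Bousquet (2012).

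*Efficiency.* Theorem 3.3 shows that the rate is optimal. It does not show that the constant $\sigma^2$ is. Similarly, the threshold (6) concerns uniform sampling and is not a lower bound for other designs.

## Appendix A. Proofs

The following published results are used.

**(T1)** Let $\Psi$ be a bounded functional of a Poisson process with finite intensity measure $dx$. Put $\nabla_x\Psi=\Psi(\eta+\delta_x)-\Psi(\eta)$ and $\psi(z)=ze^z-e^z+1$. Then (Wu, 2000)
$$\operatorname{Var}\Psi\le\int\mathrm E(\nabla_x\Psi)^2dx,\qquad\mathrm E[\Psi e^\Psi]-\mathrm Ee^\Psi\log\mathrm Ee^\Psi\le\int\mathrm E[e^\Psi\psi(\nabla_x\Psi)]\,dx.$$

**(T2)** Bounded increasing functionals of a Poisson process are nonnegatively correlated (Harris–FKG inequality; Last & Penrose, 2017, Theorem 20.4).

**(T3)** Let $(\chi_{nk})$ be a martingale difference array. Suppose $|\chi_{nk}|$ is bounded by predictable variables in $[0,1]$ whose maximum over $k$ is $o_P(1)$, and that the conditional variances sum to $1+o_P(1)$. Then $\sum_k\chi_{nk}\xrightarrow{\mathcal L}\mathcal N(0,1)$ and $\sum_k\chi_{nk}^2=1+o_P(1)$ (Hall & Heyde, 1980, Corollary 3.1 with the remarks following it, and Theorem 2.23).

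**(T4)** If a nonnegative process $U$ starts from zero and has a continuous increasing compensator $H$, then $P(U_s>x)\le y/x+P(H_s\ge y)$ for $x,y>0$ (Lenglart's inequality; Jacod & Shiryaev, 2003, Lemma I.3.30).

**(T5)** The number of maximal points of a Poisson process of intensity $t$ on $[0,1]^3$ has variance of order $\log^2t$, and is asymptotically normal after standardization (Bhattacharjee & Molchanov, 2022, Theorem 2.2 and (3.5)).

Also, a product of $d$ independent uniform variables has density $\log^{d-1}(1/u)/(d-1)!$. Hence, for $t\ge2$,
$$m_0(t):=t\int_{\mathbb U}e^{-tx_1\cdots x_d}dx=\frac{\log^{d-1}t}{(d-1)!}+O(\log^{d-2}t).\tag{7}$$

### Proof of Lemma 1

One has $F(0)=0$ because $v>0$ at density points of $D$. Fix $y'\in\mathbb R^{k-1}$. The set $\{u:(y',u)\in D\}$ is an interval; if it is nonempty, call its upper endpoint $h$. By order-convexity, on this interval
$$v(y',u)=\int_u^h|\{x'\succeq y':(x',r)\in D\}|\,dr,$$
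and the integrand is nonincreasing in $r$. So $v$ is a convex nondecreasing function of $h-u$ that vanishes at zero. The length of $\{u:v(y',u)\le s\}$ is then concave in $s$, and integration over $y'$ shows that $F$ is concave. The other claims follow from (1). ∎

### Proof of Lemma 2

A cap is a translate of a lower subset of $\mathbb R_+^k$, and the caps of its points are the same in it as in $D$. By Lemma 1, it suffices to prove that every bounded lower set $D\subset\mathbb R_+^k$ of volume $V$ satisfies
$$F(s)\ge c_ks\log^{k-1}(V/s),\qquad0<s\le V.\tag{8}$$
For $k=1$, $F(s)=s$. Assume (8) in dimension $k-1$.

*Claim.* If $Q=V/s\ge16$, then either $F(s)\ge c's\log^{k-1}Q$, or $D$ contains two disjoint caps of volume $s$.

Choose $h$ so that the cap of $(0,\dots,0,h)$ has volume $s$, and let $\Pi=\{x':(x',h)\in D\}$.

Suppose first that $h|\Pi|\ge V/4$. The slice of $D$ at height $h-\tau$ contains $\Pi$. If $v_\tau$ is the cap function of that slice, then $v(x',h-\tau)\le s+\tau v_\tau(x')$. The induction hypothesis gives
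$$2F(s)\ge F(2s)\ge c_{k-1}\int_{s/|\Pi|}^h\frac s\tau\log^{k-2}\frac{\tau|\Pi|}s\,d\tau\ge\frac{c_{k-1}}{k-1}\,s\log^{k-1}\frac Q4.$$

Suppose next that $h|\Pi|<V/4$. The set $\{x\in D:x'\notin\Pi\}$ has volume at least $V-h|\Pi|-s\ge V/2$. The caps of its points are disjoint from the cap of $(0,\dots,0,h)$. Either one of them has volume at least $s$, or $F(s)\ge V/2=sQ/2$. This proves the claim.

By scaling, only $s=1$ needs to be treated in (8). Choose $\delta\in(0,1)$ with $2(1-\delta)^{k-1}=1$, and let $V_0=16^{1/\delta}$. For $1\le V\le V_0$, (8) holds with a small constant, because $\Omega_1$ contains a cap of volume $1$.

For $V>V_0$, apply the claim with $s=V^{1-\delta}\le V/16$. In the first case, concavity gives $F(1)\ge F(s)/s\ge c'\delta^{k-1}\log^{k-1}V$. In the second, induction on $\lceil\log_{16}V\rceil$ gives $F(1)\ge2c_k\log^{k-1}s=c_k\log^{k-1}V$. ∎

### Proof of Lemma 3

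The first assertion holds because $v$ is nonincreasing. For the same reason $\Omega_s$ is order-convex. The line through $x\in\Omega_s$ in the $i$th coordinate direction meets $\Omega_s$ in an interval, which extends a length $l_i$ below $x$ and $u_i$ above it. Almost everywhere, $u_i>0$.

Let $y=x-z\in\Omega_s$, with all $z_i>0$. Then $z_i\le l_i$. The cap of $y$ contains, up to its boundary, the box $[y,x]$ extended by $u_i$ in direction $i$. Hence $z_1\cdots z_k\le s\min(1,z_i/u_i)$ for each $i$. Take the geometric mean of these bounds over $i<k$ and integrate first in $z_k$:
$$W_s(x)\le s\prod_{i<k}\int_0^{l_i}\min(1,z/u_i)^{\frac1{k-1}}\frac{dz}z\le s\prod_{i<k}\Big(k-1+\log_+\frac{l_i}{u_i}\Big).$$
By the arithmetic–geometric mean inequality and convexity of the exponential, the integrand in the lemma is at most
$$\frac{e^{(k-1)/2}}{k-1}\sum_{i<k}\Big(\frac{l_i+u_i}{u_i}\Big)^{1/2}.$$
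The $i$th term of the sum has mean $2$ on every interval in direction $i$. Fubini's theorem concludes. ∎

### Proof of Proposition 2.1

Lemma 1 gives $F(s)\le e\mu\max(1,s)$ and $\int_De^{-v/2}\le2\mu$.

**(a)** Put $\Delta_x=-\nabla_xV=|\{y\in D:y\preceq x,\ \eta(\mathcal C_y)=0\}|$. The caps of $y_1,\dots,y_q$ are all empty with probability at most $e^{-\max_iv(y_i)}$. So, for every integer $q\ge1$,
$$\mathrm E\Delta_x^q\le\int_0^\infty W_s(x)^qe^{-s}ds.\tag{9}$$
Lemma 3 yields $\int_D\mathrm E\Delta_x^3\,dx\le C\mu$. Moreover $|\nabla_xV(D')|\le\Delta_x$, and
$$\int_D\mathrm E|\nabla_xV(D')|\,dx=\int_{D'}ve^{-v}\le\int_{D'}e^{-v/2}.$$
The Cauchy–Schwarz inequality and (T1) give (a).

**(b)** Let $B=\{x\in D:W_R(x)>Rh^{k-1}\}$. Lemma 3 and Markov's inequality give the bound on $|B|$. Condition on $\eta\cap B$, and put
$$V'=|\{y\in\Omega_R\cap G:\eta(\mathcal C_y\setminus B)=0\}|\le V.$$
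Since $\int_{\{v>R\}}e^{-v}\le2\mu e^{-R/2}=\varepsilon\mu/2$, one has $\mathrm EV'\ge\int_Ge^{-v}-\varepsilon\mu/2$.

The entropy method is now combined with Harris's inequality, a device found in Boucheron, Lugosi & Massart (2013) and Bachmann & Peccati (2016). Both $V'$ and $\Delta_x'=-\nabla_xV'\ge0$ are decreasing functionals. For $\theta>0$, (T1) and (T2) give
$$\frac d{d\theta}\Big(\frac1\theta\log\mathrm Ee^{-\theta V'}\Big)\le\frac1{\theta^2}\int_{D\setminus B}\mathrm E\psi(\theta\Delta'_x)\,dx.$$
With $\phi(z)=e^z-1-z$, integration in $\theta$ yields
$$\log\mathrm Ee^{-\theta(V'-\mathrm EV')}\le\int_{D\setminus B}\mathrm E\phi(\theta\Delta'_x)\,dx\le e\int_0^\infty\int_{D\setminus B}\phi(\theta W_{s\wedge R}(x))\,dx\;e^{-s}ds.$$
The last step repeats the proof of (9) for each term of the series of $\phi$, using $|\mathcal C_y\setminus B|\ge v(y)-1$.

Let $\theta\le1/(4Rh^{k-2})$, $s\le R$ and $x\notin B$, and put $z=(W_s(x)/s)^{1/(k-1)}$. Since $W_s(x)\le Rh^{k-1}$, one has $\theta W_s(x)\le\theta Rh^{k-2}z\le z/4$. Therefore $\phi(\theta W_s(x))\le C\theta^2s^2e^{z/2}\mathbb 1_{\Omega_s}(x)$. By Lemma 3, the last display is at most $C\theta^2\mu$. Chernoff's bound for the deviation $\varepsilon\mu/2$ proves (b).

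**(c)** One may assume $\varepsilon^2\mu\ge1$. Take $h=(\varepsilon\mu/R)^{1/(k-1)}$. Since $R\le C\varepsilon^{-1/2}$,
$$h^{k-1}\ge c\max(\varepsilon^2\mu,\mu^{1/4}),\qquad R\mu\le C\mu^{5/4}.$$
Hence $|B|\le Ce^{-h/4}$. If $|B|>1$, then $\varepsilon^2\mu$ is bounded and there is nothing to prove. Otherwise apply (b), noting that $G=D$ outside an event of probability at most $|B|$. ∎

### Proof of Lemma 4

The set $A$ is a staircase if and only if its reflected complement is one, so it suffices to treat $m^-$. The closure $A^*$ of the interior of $A$ is a compact lower set. It contains every point of $A$ with positive coordinates, and differs from $A$ by a null set. It is the union of the boxes $[0,w]$ over its maximal points $w$, called *corners*. A corner lying in $\mathbb U_0^-$ must be a point of the initial design. The other corners are called *free*.

If $A$ is not a staircase, there are infinitely many free corners. Choose $K$ of them. The coordinatewise maximum of two distinct corners lies outside the closed set $A^*$. So interior points of $A$ close enough to the chosen corners have disjoint caps of positive volume in $D^-$. Lemma 2 applies, and $K$ is arbitrary.

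If $A$ is a staircase, there are finitely many corners, all with positive coordinates. At least one is free, because $p_0^-<p$. For a free corner $w$ and small $\delta$, the *corner cube* $[w-\delta\mathbf 1,w]$ is a cap of $D^-$ up to a null set. This and (7) give the lower bound. The upper bound follows from (7) and
$$v(y)\ge\prod_i(w_i-y_i)\qquad\text{for }y\in D^-,\ y\preceq w.\tag{10}$$
∎

### Proof of Proposition 3.1

**1. The clock.** By Lemma 1, $\log m^\pm$, $\log\alpha$ and $\log\beta$ are $1$-Lipschitz functions of $\log t$. By (3), $a_t/\alpha(t)\to1$ and $b_t/\beta(t)\to1$ in probability at $t=\lambda t_n$, for each fixed $\lambda>0$. Since $a$ and $b$ are monotone, the convergence is uniform on $[t_n/R,Rt_n]$ for each fixed $R$.

On this interval $\nu$ increases by $O(m(t_n))$. So the increments of $\Lambda-\nu$ there are uniformly $o_P(m(t_n))$. By Doob's inequality, so are those of $N-\Lambda$. A diagonal argument gives $R_n\to\infty$, with $\log R_n=o(\log t_n)$, such that
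$$\sup_{s_n\le t\le R_nt_n}\Big\{\Big|\frac{a_t}{\alpha(t)}-1\Big|+\Big|\frac{b_t}{\beta(t)}-1\Big|+\frac{|N_t-\nu(t)-X_n|}{m(t_n)}\Big\}=o_P(1),\tag{11}$$
where $s_n=t_n/R_n$ and $X_n=N_{s_n}-\nu(s_n)$.

By (3), $X_n=O_P(\sqrt n)$. Define $\tau_n$ by $\nu(\tau_n)=n-X_n$ if $|X_n|\le n/2$, and by $\tau_n=t_n$ otherwise. Where $\nu\ge n/2$, the derivative of $\sqrt\nu$ with respect to $\log t$ is at least $1/(2\gamma_n)$. Thus $|\log(\tau_n/t_n)|\le2\gamma_n|X_n|/\sqrt n$, which proves (a).

For fixed $\lambda>1$, (11) gives
$$N_{\lambda\tau_n}\ge n+m(\tau_n)\log\lambda-o_P(m(t_n)),\qquad N_{\tau_n/\lambda}\le n-m(\tau_n/\lambda)\log\lambda+o_P(m(t_n)).$$
Since $m(t_n)/m(\tau_n/\lambda)=O_P(1)$, it follows that $T_n/\tau_n\to1$ in probability. This settles the first two ratios in (b).

**2. The information.** Write $j_n=j(\tau_n)$. By (4) and (11),
$$H_{s_n}\le s_n\rho_{s_n}=O_P(j(s_n))=o_P(j(t_n)).$$
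Integrating (11) from $s_n$ to $T_n$ then gives $H_{T_n}/j_n\to1$ in probability. Moreover,
$$\frac{\rho_{T_n}^2}{j_n}\le(2+o_P(1))\Big(\frac1{m^-(\tau_n)}+\frac1{m^+(\tau_n)}\Big)=o_P(1).\tag{12}$$

By (2), given the design, $H_{T_n}$ has mean $I_n$ and variance at most $\omega_n(p)I_n$. Markov's inequality gives $H_{T_n}=O_P(I_n)$, so $\omega_n(p)\le\rho_{T_n}^2=o_P(I_n)$. The conditional Chebyshev inequality now gives $H_{T_n}/I_n\to1$. Hence $I_n/j_n\to1$ in probability.

**3. The score.** Let
$$Y_k=\frac{\xi_k}{p-p_{k-1}^-}-\frac{1-\xi_k}{p_{k-1}^+-p}.$$
Given $\mathcal G_{k-1}=\sigma(x_1,\dots,x_{k-1},T_1,\dots,T_k)$, this variable has mean zero and variance $\omega_k(p)$. Also $|Y_k|\le\rho_{T_{k-1}}$. In continuous time, the three processes
$$\sum_{T_k\le t}\omega_k(p),\qquad\sum_{T_k\le t}Y_k^2,\qquad\Big(\sum_{T_k\le t}Y_k\Big)^2$$
have compensator $H_t$. By (T4), they are all $o_P(j_n)$ at $t=s_n$.

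On $\{T_k>s_n\}$, the variable $N_{s_n}$ is determined by $\mathcal G_{k-1}$. Therefore
$$\chi_{nk}=j_n^{-1/2}Y_k\,\mathbb 1\{T_k>s_n,\ \rho^2_{T_{k-1}}\le j_n\},\qquad k\le n,$$
is a martingale difference array. It remains one, with the same conditional variances, after conditioning on an event of $\sigma(N_{s_n})$. By Step 2 and (T3),
$$j_n^{-1/2}\sum_{k\le n}Y_k\xrightarrow{\mathcal L}\mathcal N(0,1),\qquad j_n^{-1}\sum_{k\le n}Y_k^2=1+o_P(1).$$
This also holds under the conditionings allowed in (c), since they preserve convergence in probability.

**4. The estimator.** Fix $K$. By (12), $|u|\rho_{T_n}=o_P(1)$ uniformly for $|u|\le Kj_n^{-1/2}$. So, with probability tending to one, all these points $p+u$ lie in $(p_{n-1}^-,p_{n-1}^+)$. Uniformly in such $u$,
$$(\log L_n)'(p+u)=\sum_{k\le n}\frac{Y_k}{1+uY_k}=\sum_{k\le n}Y_k-u\,j_n(1+o_P(1)).$$
For large $K$, this derivative changes sign on the range considered with probability close to one. By concavity,
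$$\hat p_n-p=(1+o_P(1))\,j_n^{-1}\sum_{k\le n}Y_k.$$
With (12), this proves (c). It also shows that $\omega_k(\hat p_n)/\omega_k(p)=1+o_P(1)$ uniformly in $k\le n$, which completes (b). ∎

### Proof of Theorem 3.1

**(a)** By (5), $t_n\ge n$. Lemma 4 and (5) show that $m^\pm(t_n)\to\infty$ and that $\gamma_n$ is bounded. Proposition 3.1 gives the result.

**(b)** Here Lemma 4 and (5) give $\gamma_n\to0$, so $j(\tau_n)/j(t_n)\to1$ in probability. By (2) and Proposition 3.1, it suffices to prove that $H_{T_n}/j(t_n)$ is uniformly integrable for large $n$. This will give $J_n\sim j(t_n)$, and finiteness for all $n$ since $J_n$ is increasing. The following lemma is proved below.

**Lemma 5.** *In the case of Theorem 3.1(b), for all large $t$ and $n$, and all $\lambda\ge1$,*
$$\|\rho_t\|_{2.9}\le C\bar\rho(t),\qquad P(T_n>\lambda t_n)\le C\lambda^{-3.1}.$$

Since $3.1(1-1/2.9)>2$, there is $q>1$ with $3.1(1/q-1/2.9)>2$. Use the inequalities of Minkowski and Hölder, the bound $\bar\rho(\lambda t_n)\le\lambda\bar\rho(t_n)$, and (4):
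$$\|H_{T_n}\|_q\le t_n\|\rho_{t_n}\|_q+t_n\int_1^\infty\|\rho_{\lambda t_n}\|_{2.9}\,P(T_n>\lambda t_n)^{\frac1q-\frac1{2.9}}d\lambda\le Cj(t_n).$$
This proves (b).

**(c)** Split $D^*$ into its disjoint corner squares and a remainder $D'$. The numbers of points retained in the squares up to time $t$ are independent. Each is the number of maximal points of a Poisson process in a three-dimensional box of volume proportional to $t$, so (T5) applies to it.

On $D'$, one of the two factors in (10) is bounded below. Hence $\int_0^t\int_{D'}e^{-sv(y)/2}\,dy\,ds=O(\log t)$. The number of points retained in $D'$ has compensator $V(D'\times[-t,0))$. By Proposition 2.1(a), and since $\nu(t)=O(\log^2t)$, this number has variance $O(\log^{3/2}t)$. It follows that every subsequential limit law of $X_n/\log t_n$ is a nondegenerate normal law.

Suppose that $c_n(\hat p_n-p)\xrightarrow{\mathcal L}\mathcal N(0,1)$; by symmetry of the limit, take $c_n>0$. Along a subsequence, $(j(t_n)/j(\tau_n))^{1/2}$ converges in law to a variable $S\in(0,\infty)$. By Proposition 3.1(c), $j(t_n)^{1/2}(\hat p_n-p)$ then converges in law to $SZ$, with $Z$ standard normal and independent of $S$. By convergence of types, $cSZ$ is standard normal for some constant $c>0$. Thus $\mathrm Ee^{-u^2c^2S^2/2}=e^{-u^2/2}$ for all $u$, and $S$ is constant.

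By (4), there are then deterministic times $t_n'$, of the same order as $t_n$, with $\tau_n/t'_n\to1$ in probability. So $X_n=n-\nu(t_n')+o_P(m(t_n))$. Since $m(t_n)=O(\log t_n)$, this contradicts the nondegeneracy found above. ∎

### Proof of Lemma 5

**1. Negative moments.** For large $t$ and $0<z\le1$,
$$P(ta_t<z)\le Cz^3.$$
Indeed, on this event every cap of volume $z/t$ has been hit by time $t$. If $A$ is not a staircase, use three disjoint such caps.

If $A$ is a staircase, then $d\ge3$. Use three slabs of volume $z/t$ along distinct upper faces of a corner cube. Any $i$ of them intersect in a volume at most $C(z/t)^i$. If all three are hit, they can be partitioned into groups hit by distinct Poisson points. A group of size $i$ contributes a factor at most $Ct(z/t)^i\le Cz^i$ to the union bound, which gives the claim.

Hence $\|1/(ta_t)\|_{2.95}\le C$. By Hölder's inequality and Proposition 2.1(c),
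$$\|\alpha(t)/a_t\|_{2.9}\le2+Cm^-(t)\exp\{-c\,m^-(t)^{1/(d-1)}\}\le C.$$
The same argument applies to $b_t$.

**2. A general bound for the clock.** Put $t=\lambda t_n$ with $\lambda>1$, and $\ell=\log t$. On $\{T_n>t\}$ one has $\Lambda_t\le\Lambda_{T_n}$. Since $\Lambda_{T_n}$ is a sum of $n\le\nu(t)$ standard exponentials,
$$P(\Lambda_{T_n}\ge n+\varepsilon\nu(t))\le e^{-c\varepsilon^2\nu(t)},\qquad0<\varepsilon\le1.\tag{13}$$
Take $\varepsilon=(1-n/\nu(t))/2$. One has $\nu(t)-n\ge m(t_n)\log\lambda$, and $n\le2m(t_n)\log t_n$ by (5). So $\varepsilon\ge\log\lambda/(4\ell)$. By (13) and Proposition 2.1(c) in dimension $d+1$,
$$P(T_n>t)\le Ce^{-c(\varepsilon^2\nu(t))^{1/d}}\le C\exp\Big\{-c\,\frac{\nu(t)^{1/d}}\ell\Big(\frac\ell{\log\lambda}\Big)^{1-2/d}\log\lambda\Big\}.$$
If $A$ is not a staircase, then $\nu(t)^{1/d}/\ell\to\infty$ and the proof is complete. For a staircase with $d\ge3$, this bound suffices when $\log\lambda\le\delta\ell$, for a small fixed $\delta>0$.

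**3. Staircases with $d\ge3$ and $\log\lambda>\delta\ell$.** Now fix a small $\varepsilon>0$, and define $t'$ by $\nu(t')=n+2\varepsilon\nu(t)$. By Lemma 4, $\log t'\ge c\varepsilon^{1/d}\ell$ and $\log(t'/t_n)\le C\varepsilon^{1/d}\ell$. Choose $\varepsilon$ so that the last bound is at most $0.01\,\delta\ell$. Then $\log(t/t')\ge0.99\log\lambda$.

Let $M$ be the measure $e^{-sv(y)}dy\,ds$ on $D^*\times(0,t]$. Apply Proposition 2.1(b) to this set, with time reversed and $h=\delta'\ell$. For fixed $\delta'$, the volume $|B|$ is exponentially small in $\ell$. If $\delta'$ is small enough, that proposition and (13) show the following: outside an event of probability at most $2e^{-4\ell}\le2\lambda^{-4}$, the inequality $T_n>t$ implies
$$M(G)\le\Lambda_t+\varepsilon\nu(t)\le\nu(t').$$

Introduce the weight $\vartheta(s)=(d-1)!/\log^{d-1}(s\vee t')$. The weighted mass dominated by a point $(x,r)$ is
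$$\Phi(x,r)=\int_r^t\vartheta(s)\int_{\{y\in D^*:\,y\preceq x\}}e^{-sv(y)}dy\,ds.$$
If $M(G)\le\nu(t')$, then for large $n$,
$$\sum_{(x,r)\in\eta\cap B}\Phi(x,r)\ge\int_0^t\vartheta\,d\nu-\vartheta(t')\nu(t')=\int_{t'}^t\vartheta\,d\nu\ge1.97\log\lambda.\tag{14}$$
The last step uses $\vartheta(s)m(s)\ge2-o(1)$ for $s\ge t'$, from Lemma 4.

To bound $\Phi$, choose a corner $w\succeq x$. Put $\zeta=-\sum_i\log(w_i-x_i)$ and $f(z)=\min(z,\zeta-z)_+$. Consider the image of Lebesgue measure on the box $[w-x,\mathbf 1]$ under the product of the coordinates. Dropping either the lower or the upper constraints shows that its density at $u$ is at most $f(\log(1/u))^{d-1}/(d-1)!$. By (10), and since $f$ is $1$-Lipschitz, for $1\le s\le t$,
$$s\int_{y\preceq x}e^{-sv(y)}dy\le\int_0^\infty\frac{f(\log s-\log u)^{d-1}}{(d-1)!}e^{-u}du\le\frac{f(\log s)^{d-1}}{(d-1)!}+C\ell^{d-2}.$$

The function $(f(z)/z)^{d-1}$ is nonincreasing. Since $d\ge3$, its mean on $[0,\zeta]$ is at most
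$$\frac12+\int_{1/2}^1\Big(\frac{1-u}u\Big)^2du=2-2\log2<0.614.$$
As $\vartheta\le C\ell^{1-d}$, it follows that
$$\Phi(x,r)\le C+\int_{\log_+r}^\infty\Big(\frac{f(z)}z\Big)^{d-1}dz\le C+0.614\,(\zeta-\log_+r)_+.$$

Under Lebesgue measure on $D^*$, the variable $\zeta$ has density at most $Cz^{d-1}e^{-z}$. Hence
$$\int_0^t\int_{\{\zeta>\log_+r\}}e^{0.99(\zeta-\log_+r)}dx\,dr\le C\ell^d.$$
Now $1.6\times0.614<0.99$ and $|B|$ is exponentially small in $\ell$. Hölder's inequality therefore gives $\int_Be^{1.6\Phi}\le C$. By the exponential formula for Poisson processes,
$$\mathrm E\exp\Big(1.6\sum_{\eta\cap B}\Phi\Big)=\exp\int_B(e^{1.6\Phi}-1)\le C.$$
So (14) has probability at most $C\lambda^{-1.6\times1.97}\le C\lambda^{-3.1}$. ∎

### Proof of Theorem 3.2

By symmetry and passage to subsequences, assume $p\le1/2$. Put $\ell=\log(1/p)$, so that (6) means $(d!\,n)^{1/d}-\ell\to\infty$. By (7),
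$$\nu_0(t):=\int_0^t\frac{m_0(s)}s\,ds=\frac{\log^dt}{d!}+O(\log^{d-1}t),\qquad t\ge2.$$
The cap of a safe point $x$ has volume $|[0,x]\setminus A|$, which lies between $x_1\cdots x_d-p$ and $x_1\cdots x_d$. Hence
$$\alpha(s)\le p,\qquad\frac{m_0(s)}s-p\le\beta(s)\le e^{sp}\,\frac{m_0(s)}s.\tag{15}$$

*Sufficiency.* Fix $R\ge1$. For $s\le R/p$ one has $e^{sp}\le1+e^Rsp$. So (15) gives
$$\nu(R/p)\le R+\nu_0(R/p)+Re^Rm_0(R/p)\le(\ell+C_R)^d/d!,$$
where $C_R$ depends only on $R$ and $d$. Under (6), this is eventually smaller than $n$. Thus $pt_n\to\infty$.

The sets $D^-$ and $D^+$ are themselves caps, of volumes $p$ and $1-p\ge1/2$. Lemma 2 gives $m^\pm(t_n)\to\infty$ and $m(t)\ge c\log^{d-1}(t/2)$. By (5), $\gamma_n$ is bounded. Proposition 3.1 gives the limit of $Z_n$, and also $\hat p_n-p=o_P(\min\{p,1-p\})$.

*Necessity.* Suppose that $(d!\,n)^{1/d}\le\ell+K$ along a subsequence. Let $t=R/p$ with $R$ a large constant, and let $N_t^+$ be the number of safe points retained up to time $t$. By (15), and since $d\ge2$,
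$$\mathrm EN_t^+\ge\nu_0(t)-R\ge n+c(\log R-K-C)\sqrt n-R.$$
As in (3), $\operatorname{Var}N_t^+\le C\,\mathrm EN_t^+$. For $R$ large enough, Chebyshev's inequality gives $P(N_t^+\ge n)\ge1/2$ for all large $n$ in the subsequence.

Independently of $N_t^+$, the set $A\times(0,t]$ contains no Poisson point with probability $e^{-R}$. When both events occur, $\xi_1=\dots=\xi_n=0$, so $\hat p_n=0$ and $Z_n=-\infty$. This has probability at least $e^{-R}/2$, which rules out a normal limit. ∎

### Proof of Theorem 3.3

**(a)** It is first shown that $\alpha(t)$ and $\beta(t)$ both equal $(\kappa+o(1))t^{-1/d}$. For smooth surfaces with nondegenerate slopes, this constant appears in Yukich (2015, Theorem 2.5), and for $d=2$ in Devroye (1993).

Let $\tilde A=A-\mathbb R_+^d$, and extend the cap function of $D^-$ by $v(y)=|\tilde A\cap(y+\mathbb R_+^d)|$. The boundary of $\tilde A$ is a Lipschitz graph $x(z)=z+\varphi(z)\mathbf 1$ over $z\in\mathbf 1^\perp$. For $D^-$,
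$$F(s)=\sqrt d\int\big|\{r>0:x(z)-r\mathbf 1\in D^-,\ v(x(z)-r\mathbf 1)\le s\}\big|\,dz.$$
The integral runs over the projection of $\mathbb U$. Since $v(x-r\mathbf 1)\ge r^d$, the integrand is at most $s^{1/d}$. By (1) and symmetry, uniformly in $A$,
$$\alpha(t),\ \beta(t)\le Ct^{-1/d}.\tag{16}$$

By Rademacher's theorem, $\varphi$ is differentiable almost everywhere. At a point $x$ of differentiability, as $r\downarrow0$, the set $r^{-1}(\tilde A-x)\cap\{u\succeq-\mathbf 1\}$ converges locally in measure to $\{u\succeq-\mathbf 1:\mathsf n\cdot u\le0\}$. If all $\mathsf n_i>0$, these sets are uniformly bounded, because their intersections with the $d$ coordinate rays from $-\mathbf 1$ are. If some $\mathsf n_i=0$, the limit set has infinite volume. In both cases,
$$r^{-d}v(x-r\mathbf 1)\longrightarrow\frac{(\mathsf n\cdot\mathbf 1)^d}{d!\,\mathsf n_1\cdots\mathsf n_d}\in(0,\infty].$$

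For $x\in(0,1)^d\setminus\mathbb U_0^-$, the integrand divided by $s^{1/d}$ therefore tends to $(d!\,\mathsf n_1\cdots\mathsf n_d)^{1/d}/(\mathsf n\cdot\mathbf 1)$ as $s\downarrow0$. For $x\notin\mathbb U$ it vanishes. The other points of the graph lie in finitely many hyperplanes $\{x_i=\text{const}\}$. There $\mathsf n_1\cdots\mathsf n_d=0$ almost everywhere, and the limit is zero.

Since $\sqrt d\,dz=(\mathsf n\cdot\mathbf 1)\,d\mathcal H^{d-1}$, dominated convergence here and in (1) gives $t^{1/d}\alpha(t)\to\kappa$. The same holds for $\beta$ by symmetry.

If $\kappa>0$, then $A$ is not a staircase, and
$$\nu(t)\sim\frac{2d\kappa}{d-1}\,t^{1-1/d},\qquad j(t)\sim\frac{2d}{(d+1)\kappa}\,t^{1+1/d}.$$
Hence $r_n^2/j(t_n)\to\sigma^2$. Theorem 3.1(b) and the relation $J_n\sim j(t_n)$ from its proof give the result.

If $\kappa=0$, then $t_n/n^{d/(d-1)}\to\infty$ and $r_n^2/j(t_n)\to0$. The result follows because $\hat p_n-p=O_P(j(t_n)^{-1/2})$ by Proposition 3.1.

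**(b)** It suffices to prove tightness along an arbitrary sequence of sets $A$, and one may assume $p\le1/2$. By (16), $t_n\ge cn^{d/(d-1)}$ and $j(t_n)\ge cr_n^2$. Along the indices where $p\ge n^{-4}$, condition (6) holds. Proposition 3.1 then applies, as in the proof of Theorem 3.2, and gives tightness.

Along the other indices, put $t=n^3$. By (15), $\nu(t)=O(\log^dn)$, so $N_t\le n-1$ with probability tending to one. On this event,
$$|\hat p_n-p|\le a_t+b_t=O_P(n^{-3}\log^{d-1}n)=o_P(1/r_n).$$

**(c)** This is Bakhvalov's classical averaging argument, used for monotone integrands by Papageorgiou (1993). Let $k=\lceil(2dn)^{1/(d-1)}\rceil$, and partition $\mathbb U$ into $k^d$ equal cells indexed by $i\in\{0,\dots,k-1\}^d$. Some level $\{i_1+\dots+i_d=l\}$ contains at least $k^{d-1}/d\ge2n$ cells.

Set $g=-1$ on the cells below this level and $g=1$ on those above it. Give independent fair signs to the cells of the level. Every realization satisfies Assumption 1.

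After $n$ calls, $n'\ge n$ of these signs remain unobserved. Given the observations and the randomness of the algorithm, $k^dp$ is a translate of a binomial variable with parameters $(n',1/2)$. Its atoms have mass at most $n^{-1/2}$. Therefore
$$P\big(|\tilde p_n-p|\le\tfrac18\sqrt n\,k^{-d}\big)\le(\tfrac14\sqrt n+1)\,n^{-1/2}\le\tfrac12.$$
The same bound holds for at least one deterministic choice of the signs. Finally, $\sqrt n\,k^{-d}\ge c/r_n$. ∎
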